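# A Short Proof that Modal Decision Trees Are Weakly Efficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modal decision trees classify finite Kripke structures by means of modal formulas encoded along their paths. Manzella, Pagliarini, Sciavicco, and Stan showed that these trees are weakly efficient: for fixed $t$, one can learn in polynomial time a tree that correctly classifies every instance whose class is identified by a formula of length at most $t$. In this paper, we give a short, self-contained proof. A formula in Polish notation can be read as a path, and this makes modal decision trees closed under if-then-else at additive cost. The theorem then follows from the textbook argument for propositional trees.

**Keywords:** Modal logic · Decision trees · Polynomial-time learning

## 1 Introduction

A *decision tree* classifies an instance through a sequence of tests. The classic learning algorithms, such as *CART* [1] and *ID3* [9], choose a test that splits the data and recur on the two parts. *Modal decision trees* extend this schema to instances that are Kripke structures. They appeared in temporal form in [2], their correctness and completeness were studied in [3], and the surrounding theory is developed in [8,10].

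Their *weak efficiency* is the main result of [7, Theorem 2]. The argument given there builds on the completeness theorem of [3] and analyses a lookahead algorithm, *ModalCART*, by counting candidate sub-trees, introducing a memoization structure, and solving recurrences. For $m$ instances, with constant numbers of variables and worlds, it gives time $\mathcal O(m^{2t+3})$ in the worst case and $\mathcal O(m^{2t+2}\lg m)$ on average.

Another way of learning from structured data is to use formulas as Boolean attributes. This idea is known as *propositionalization* [5]. Related methods use trees with temporal formulas as tests [6], or bisimulations to learn description logic concepts [4,11]. The idea does not suffice here, because a modal decision tree cannot store a formula at a node. Its edges carry only elementary decisions, and each test depends on the entire path from the root.

In this paper, we remove this obstacle with one construction (Lemma 4), in which every earlier test becomes a true conjunct or a true premise and so has no effect on later ones. The two facts that precede it, that sibling paths have complementary formulas and that paths express all modal formulas, go back to [3]. We prove both in a few lines, from a parity observation and Łukasiewicz's Polish notation. The resulting proof needs no completeness theorem, sub-tree search, memoization, or recurrence, and gives worst-case time $\mathcal O(m^{t+2})$ in the setting above.

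## 2 Propositional Decision Trees

**Definition 1.** Let $\mathcal I$ be a *dataset* of $m\ge1$ instances, each labelled by a class, and let $F$ be a finite non-empty set of *tests*, each true or false on every instance. A *propositional decision tree* over $F$ is either a class or an expression "if $\psi$ then $T_1$ else $T_2$", where $\psi\in F$ and $T_1,T_2$ are such trees. An instance is *$F$-determined* if all instances of $\mathcal I$ that agree with it on every test have its label.

A test *splits* a set of instances if it is true on some of them and false on others. The following algorithm and lemma are standard.

> **Algorithm 1:** $Learn(S)$, for non-empty $S\subseteq\mathcal I$.
>
> 1. If $S$ has only one label, or no test splits $S$, return a most frequent label of $S$.
> 2. Among the tests that split $S$, choose any $\psi$, for example one of greatest information gain. Let $S_\psi$ be the part of $S$ on which it is true.
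> 3. Return "if $\psi$ then $Learn(S_\psi)$ else $Learn(S\setminus S_\psi)$".

**Lemma 1.** *Given the truth values of all tests on all instances, $Learn(\mathcal I)$ runs in time $\mathcal O(|F|m^2)$. Its output contains at most $m-1$ conditionals and correctly classifies every $F$-determined instance.*

*Proof.* The sets on which the recursion stops partition $\mathcal I$ into non-empty parts. Hence there are at most $m-1$ splits and $2m-1$ calls, each costing $\mathcal O(|F|m)$. Every instance receives the label returned for its part. If that part has two labels, then no test splits it, so none of its members is $F$-determined. ∎

## 3 Modal Decision Trees

Modal formulas are built from an alphabet $\mathcal P$ of letters with $\top,\bot,\neg,\wedge,\vee,\to,\Diamond,\Box$, and have the usual Kripke semantics. The *length* $|\psi|$ is the number of symbols other than parentheses. Counting parentheses or expanding abbreviations only lengthens formulas, so the theorem covers those conventions too.

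In a *modal dataset*, each instance $\mathfrak I$ is a finite Kripke structure with an initial world, and $\mathfrak I\Vdash\psi$ denotes truth at that world. We let $N$ bound the number of worlds of an instance. The alphabet is either listed explicitly or, as in [7], consists of the comparisons $V\bowtie v$. Here $V$ is one of $n$ variables (or features) with a given value at each world, $v\in\mathbb R$, and ${\bowtie}\in\{<,\le,=,\ne,\ge,>\}$.

We consider full binary trees, in which each edge has a *direction*, left or right. A node is *internal* if it is neither the root nor a leaf, and it counts as its own ancestor and descendant. We write $\nu\leadsto\nu'$ for the downward path from $\nu$ to $\nu'$, and call its nodes other than $\nu,\nu'$ *interior*. The next two definitions restate [7, Definition 7].

**Definition 2.** A *modal decision tree* is a full binary tree with a class on each leaf and a *decision* from $\{p,\neg p\mid p\in\mathcal P\}\cup\{\top,\bot,\Diamond\top,\Box\bot\}$ on each edge. It also has a *backward-edge* function $b$ on the internal nodes and a *forward-edge* function $f$ on the non-leaf nodes, both taking internal nodes as values. We require that:

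1. two sibling leaves have different classes;
2. the two edges leaving a node have complementary decisions;
3. $b(\nu)$ is an ancestor of $\nu$;
4. $b$ is injective on the nodes with $b(\nu)\ne\nu$;
5. if $\nu'$ is interior to $b(\nu)\leadsto\nu$, then $b(\nu')$ is strictly below $b(\nu)$;
6. a non-leaf node $\nu$ entered by $\bot$ or $\Box\bot$ has $b(\nu)\ne\nu$;
7. $f(\nu)$ is a descendant of $\nu$.

When $b(\nu)\neq\nu$, we speak of an *arc* from $\nu$ to $b(\nu)$. Values of $b$ and $f$ that we do not specify are self-loops.

**Definition 3.** Let $\pi=\nu_0\leadsto\nu_h$ have $h$ edges. Its *path-formula* $\varphi_\pi$ is $\top$ if $h=0$, and the decision on its edge if $h=1$. If $h>1$, its *contributor* $\zeta$ is the interior node with an arc to $\nu_1$ if there is one, and $\nu_1$ otherwise. Let $\lambda$ be the first decision of $\pi$, let $\pi_1=\nu_1\leadsto\zeta$ and $\pi_2=\zeta\leadsto\nu_h$, and consider the following forms:

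| | conjunctive form | implicative form |
|---|---|---|
| $\lambda\ne\Diamond\top$ | $\lambda\wedge(\varphi_{\pi_1}\wedge\varphi_{\pi_2})$ | $\lambda\to(\varphi_{\pi_1}\to\varphi_{\pi_2})$ |
| $\lambda=\Diamond\top$ | $\Diamond(\varphi_{\pi_1}\wedge\varphi_{\pi_2})$ | $\Box(\varphi_{\pi_1}\to\varphi_{\pi_2})$ |

A formula is *implicative* if it is written as $\alpha\to\beta$ or $\Box(\alpha\to\beta)$. The nodes $\nu_0$ and $\zeta$ *agree* if $\pi$ leaves them in the same direction. Then $\varphi_\pi$ takes the conjunctive form if they agree and $\varphi_{\pi_2}$ is not implicative, or if they disagree and $\varphi_{\pi_2}$ is implicative. Otherwise it takes the implicative form.

The *run* of a tree $\tau$ on $\mathfrak I$ starts at the root $\rho$. From a non-leaf node $\nu$, it moves to the child $\nu'$ of $f(\nu)$ such that $\mathfrak I\Vdash\varphi_{\rho\leadsto\nu'}$. The class of the leaf that it reaches is $\tau(\mathfrak I)$.

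Observe that $\varphi_\pi$ depends only on the edges of $\pi$ and on the arcs between its interior nodes. Lemma 2(ii) below shows that runs are well defined.

**Definition 4 ([7, Definition 8]).** A tree is *$t$-optimal* for $\mathcal I$ if it correctly classifies every instance whose class is identified by a formula of length at most $t$. A family of trees is *weakly efficient* if, for constant $t$, a polynomial-time algorithm learns a $t$-optimal tree of the family from every dataset.

We say that $\psi$ *identifies* the class of $\mathfrak I$ if $\mathfrak I\Vdash\psi$ and all instances of $\mathcal I$ that satisfy $\psi$ have the label of $\mathfrak I$. This includes the case in which $\psi$ defines that class exactly.

We begin by observing that the choice of form in Definition 3 telescopes.

**Lemma 2.** *For paths with at least one edge:*

*(i) $\varphi_\pi$ is implicative if and only if the first and last edges of $\pi$ have different directions;*

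*(ii) two paths that differ only in their last edge have complementary formulas.*

*Proof.* We use induction on $h$. For $h=1$, no decision is implicative, and (ii) is condition 2. Let $h>1$.

(i) Let $u,v,w\in\{0,1\}$ be the directions of the first edge, the edge leaving $\zeta$, and the last edge. By induction, $\varphi_{\pi_2}$ is implicative exactly when $v\oplus w=1$. So $\varphi_\pi$ is implicative exactly when $(u\oplus v)\oplus(v\oplus w)=u\oplus w$ equals $1$.

(ii) The two paths share $\lambda$, $\zeta$, and $\pi_1$, and their formulas $\varphi_{\pi_2}$ are complementary by induction. By (i), they take opposite forms in the same row of the table, so their formulas are complementary. ∎

Next, we turn a formula $\psi$ into a path $P(\psi)$. First rewrite $\psi$ using only letters, $\bot$, $\to$, and $\Diamond$. The usual abbreviations duplicate no sub-formula, so the length grows by at most a constant factor. Then spell the result in Polish notation, with one edge per symbol:

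- $P(a)$, where $a$ is a letter or $\bot$, is a left edge labelled $a$.
- $P(\Diamond\beta)$ is a left edge labelled $\Diamond\top$, followed by $P(\beta)$.
- $P(\alpha\to\beta)$ is a right edge labelled $\top$, followed by $P(\alpha)$ and then $P(\beta)$, with a new arc from the last node of $P(\alpha)$ to its first.

**Lemma 3.** *For every formula $\psi$:*

*(i) the arcs of $P(\psi)$ join interior nodes, share no endpoints, and do not cross, and every non-final edge labelled $\bot$ enters the source of an arc;*

*(ii) $\varphi_{P(\psi)}\equiv\psi$.*

*Proof.* We use induction on the rewritten formula.

(i) The only new arc occurs in $P(\alpha\to\beta)$. It joins the two ends of $P(\alpha)$, which are now interior and which no earlier arc touches. It encloses the arcs of $P(\alpha)$ and precedes those of $P(\beta)$. The only edge that ceases to be final is the last edge of $P(\alpha)$, and it enters the source of this arc.

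(ii) The atomic case is immediate. In $P(\Diamond\beta)$, the path $\pi_1$ has no edges and $\pi_2=P(\beta)$. In $P(\alpha\to\beta)$, we have $\pi_1=P(\alpha)$ and $\pi_2=P(\beta)$. The last edge always goes left, so Lemma 2(i) and induction give
$$\varphi_{P(\Diamond\beta)}\equiv\Diamond(\top\wedge\beta),\qquad \varphi_{P(\alpha\to\beta)}\equiv\top\to(\alpha\to\beta).\qquad∎$$

**Lemma 4.** *Given a formula $\psi$ and modal decision trees $\tau_1,\tau_2$, one can build, with $\mathcal O(|\psi|)$ additional time and nodes, a modal decision tree $\tau$ such that, for every $\mathfrak I$:*
$$\tau(\mathfrak I)=\begin{cases}\tau_1(\mathfrak I)&\text{if }\mathfrak I\Vdash\psi,\\ \tau_2(\mathfrak I)&\text{otherwise.}\end{cases}$$

*Proof.* If $\tau_1$ and $\tau_2$ are single leaves of the same class, take $\tau=\tau_1$. Otherwise, take a path $\rho,x_1,x_2$ of two left edges labelled $\top$, and append $P(\psi)$, ending at a node $y_1$. Give each node before $y_1$ its missing child, with the complementary decision. Let $z$ be the parent of $y_1$, and $y_2$ its sibling.

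Identify $y_i$ with the root of $\tau_i$, and label the other new leaves arbitrarily. Set $f(\rho)=z$, and set $b(y_i)=x_i$ whenever $y_i$ is not a leaf (Fig. 1).

```
     ⊤        ⊤
 ρ ────► x1 ────► x2 ── ··· ──► z ──┬──► y1 (root of τ1),  b(y1) = x1
                                    └──► y2 (root of τ2),  b(y2) = x2
```
**Fig. 1.** The tree $\tau$, without its side leaves. The path $x_2\leadsto y_1$ is $P(\psi)$, and $f(\rho)=z$.

We first check Definition 2. Conditions 2, 3, and 7 hold by construction. Condition 1 holds because $y_1,y_2$ are the only possible new pair of sibling leaves. Conditions 4–6 hold for the internal nodes of each $\tau_i$ by assumption, and for the interior nodes of $P(\psi)$ by Lemma 3(i). The nodes $x_1,x_2$ are entered by $\top$ and are sources of no arc. Finally, a non-leaf $y_i$ has an arc, this is the only arc to $x_i$, and $b$ maps the interior of $x_i\leadsto y_i$ into itself. Thus conditions 4–6 hold everywhere.

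For the run, we use the following fact, which holds for both forms in the first row of the table:

$(*)$ *If $\lambda=\top$ and $\mathfrak I\Vdash\varphi_{\pi_1}$, then $\varphi_\pi$ and $\varphi_{\pi_2}$ have the same truth value on $\mathfrak I$.*

In particular, an initial edge labelled $\top$ can be dropped when $\zeta=\nu_1$. By Lemma 3(ii), the paths from $\rho$, $x_1$, and $x_2$ to $y_1$ therefore all have formulas equivalent to $\psi$. By Lemma 2(ii), those to $y_2$ have formulas equivalent to $\neg\psi$. So the run moves from $\rho$ to $y_i$, where $i=1$ if $\mathfrak I\Vdash\psi$ and $i=2$ otherwise. In either case, $\mathfrak I\Vdash\varphi_{x_i\leadsto y_i}$.

Now let $\nu$ be strictly below this $y_i$. Consider $\rho\leadsto\nu$, dropping its first edge if $i=2$, since in that case none of its nodes has an arc to $x_1$. The resulting path has $\lambda=\top$, $\pi_1=x_i\leadsto y_i$, and $\pi_2=y_i\leadsto\nu$. By $(*)$,
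$$\mathfrak I\Vdash\varphi_{\rho\leadsto\nu}\iff\mathfrak I\Vdash\varphi_{y_i\leadsto\nu}.$$
Hence, from $y_i$ onwards, the run of $\tau$ is the run of $\tau_i$. ∎

**Theorem 1.** *The family $\mathcal{MDT}$ of modal decision trees is weakly efficient. More precisely, for constant $t\ge1$ and $q\ge1$ letters, a $t$-optimal tree with $\mathcal O(m)$ nodes can be learned in time*
$$\mathcal O\big(q^t\,m\,(m+N^2)\big).$$
*For the alphabet of comparisons, the same holds with $q=6nmN$, which gives time $\mathcal O(m^{t+2})$ for constant $n$ and $N$.*

*Proof.* On the worlds of the dataset, every comparison $V\bowtie v$ is equivalent to one whose threshold is among the at most $mN$ values taken by $V$. (Those that are always true or always false are equivalent to $V\ge\min V$ or $V<\min V$.) Replacing letters preserves length, so $6nmN$ comparisons suffice.

Let $F$ be the set of the $\mathcal O(q^t)$ formulas of length at most $t$. Evaluate each of them on each instance, one sub-formula at a time, in total time $\mathcal O(q^tmN^2)$. Then run Algorithm 1, in time $\mathcal O(q^tm^2)$. An instance whose class is identified by a formula of $F$ is $F$-determined, so it is correctly classified by Lemma 1.

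Finally, turn each class in the output into a one-node tree, and apply Lemma 4 bottom-up to the at most $m-1$ conditionals. This takes $\mathcal O(tm)$ time and nodes, and yields a modal decision tree that classifies every instance in the same way. ∎

## 4 Conclusions

Once modal decision trees are known to be closed under if-then-else, their weak efficiency is the efficiency of propositional trees over the short modal formulas. The learner may use any information measure to choose its splits. It also correctly classifies every $F$-determined instance, even one whose class no single short formula identifies. The bound we obtain concerns this learner: we make no claim about the particular procedure ModalCART, whose memoization serves the further purpose of a practical implementation.
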